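\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\av}[1]{\overline{#1}}

\title{Exact Phase Diagram and Optimal Stopping of\\
Nonlinear On-line Learning for Arbitrary Ensemble Teachers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a perceptron that learns on-line from an ensemble of imperfect
teachers and is tested against a true teacher. Utsumi, Miyoshi and Okada
observed numerically, for uniform ensembles, that the generalization error
of perceptron learning can pass through a minimum. We determine this
behavior rigorously for arbitrary ensembles. There is a critical learning
rate $\eta_c$: the error has exactly one minimum if $\eta<\eta_c$ and is
monotonic otherwise. We prove $\eta_*/2\le\eta_c\le\eta_*$ for an explicit
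$\eta_*$, with both constants optimal, and obtain the critical exponent. As
$\eta\to0$, the best overlap approaches the Hebbian steady value with a gap
proportional to $\eta^{2b/(1+b)}$, where $b$ is the length of the mean
teacher. For uniform ensembles, the minimum improves strictly with the
number and the variety of the teachers. The student can locate the minimum
from the history of its own length, with no knowledge of the teachers.
Finally, we find the optimal rule in a family containing Hebbian and
perceptron learning with all schedules. It is strictly faster than both.
\end{abstract}

\noindent\textbf{Keywords:} on-line learning, ensemble teachers,
generalization error, critical learning rate, early stopping

\section{Introduction}
A learning machine estimates an unknown rule from examples. A batch learner
stores the examples and returns to them, whereas an on-line learner sees
each of them once. In high dimensions, on-line learning is described by
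differential equations for a few order parameters \cite{Saad}. This
description remains useful when the examples come from several imperfect
teachers, and it allows one to ask whether the student can surpass them.

Miyoshi and Okada \cite{MO} solved such a model for linear perceptrons.
Utsumi, Miyoshi and Okada \cite{UMO} treated nonlinear perceptrons. They
solved Hebbian learning in closed form and integrated the equations of
perceptron learning numerically for ensembles with uniform overlaps. At
small learning rates their error curves pass through a minimum, which
deepens as the rate is lowered and as the teachers become more numerous or
more varied.

Later, Hara and Miyoshi \cite{HM} explained from the fixed-point equations
why the benefit of the ensemble is lost in the steady state, and showed
numerically that a margin restores it. Hirama and Hukushima \cite{HH} found
a transient minimum for moving teachers as well, and left open the
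construction of an algorithm that stops there. For a single teacher,
optimized rules and schedules are known with and without noise
\cite{KC,BRS,BSS}. To our knowledge, however, the transient minimum of
ref.~\cite{UMO} has been studied only numerically, and only for uniform
ensembles.

In this paper, we analyze the model for arbitrary overlaps. We prove that a
single critical learning rate separates monotonic learning curves from
curves with exactly one minimum, and we obtain the power laws at both ends
of the non-monotonic phase. The numerical observations of ref.~\cite{UMO}
follow for all parameter values in that phase. We also give a stopping rule
that needs no information about the teachers, and a learning rule that is
faster than both rules of ref.~\cite{UMO}. The derivations are in
\S\ref{sec:theory}, and the theorems are stated in \S\ref{sec:results}. The
appendix justifies the equations of perceptron learning in finite dimension.

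\section{Model}
The true teacher $\bm A$ and the ensemble teachers $\bm B_1,\dots,\bm B_K$
are arbitrary fixed vectors of norm $\sqrt N$ in $\mathbb R^N$. The student
$\bm J$ has norm $l\sqrt N$, and its initial components are independent
$\mathcal N(0,1)$ variables. As in ref.~\cite{UMO}, the direction cosines of
the pairs $(\bm A,\bm B_k)$, $(\bm B_k,\bm B_{k'})$, $(\bm A,\bm J)$ and
$(\bm B_k,\bm J)$ are written $R_{Bk}$, $q_{kk'}$, $R_J$ and $R_{BkJ}$.

At step $m$, a fresh input $\bm x$ with independent $\mathcal N(0,1/N)$
components is drawn, and a teacher $k$ is chosen uniformly at random or in
turn. Put $y=\bm A\cdot\bm x$, $v_k=\bm B_k\cdot\bm x$ and
$ul=\bm J\cdot\bm x$. The update is $\bm J^{m+1}=\bm J^m+f_k\bm x$, where
\begin{equation}\label{family}
f_k=\alpha(t)\,[\sgn(v_k)-\psi_t(u)],\qquad t=m/N .
\end{equation}
Here $\alpha\ge0$ and $\langle\psi_t(u)^2\rangle$ are locally bounded in
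$t$, and $\langle\cdot\rangle$ denotes an expectation. Hebbian learning is
the case $\alpha=\eta$, $\psi=0$. Perceptron learning is the case
$\alpha=\eta/2$, $\psi=\sgn$. The learning rate $\eta>0$ is constant unless
stated otherwise.

A bar denotes an average over the teacher indices. We call
$\av{\bm B}=K^{-1}\sum_k\bm B_k$ the mean teacher, and define
\[
g_k=\frac1K\sum_{k'}q_{kk'},\qquad Q=\av{g_k},\qquad b=\sqrt Q,\qquad
R_B=\av{R_{Bk}},\qquad \varphi=\av{\arccos(g_k/b)} .
\]
Thus $\|\av{\bm B}\|=b\sqrt N$, $|g_k|\le b$ and $R_B\le b$, and $\varphi$
is the mean angle between a teacher and the mean teacher. Our only
assumptions are
\[
R_B>0,\qquad Q<1 .
\]
The second says that the teachers are not all identical, so $\varphi>0$.
Individual overlaps may be negative. We write $c=1/\sqrt{2\pi}$ throughout.

\section{Theory}\label{sec:theory}
\subsection{Generalization error}
The probability that the student disagrees with the true teacher is
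$\epsilon_g=\pi^{-1}\arccos R_J$. We write
$\epsilon_g(\min)=\inf_t\epsilon_g$, and use the reference values
\[
\epsilon_P=\pi^{-1}\arccos R_B,\qquad
\epsilon_H=\pi^{-1}\arccos(R_B/b)<\epsilon_P .
\]

\subsection{Differential equations for order parameters}
Let $r_J=R_Jl$ and $r_{BkJ}=R_{BkJ}l$. In the limit $N\to\infty$, the
equations of ref.~\cite{UMO} are
\[
\frac{dr_{BkJ}}{dt}=\frac1K\sum_{k'}\langle f_{k'}v_k\rangle,\qquad
\frac{dr_J}{dt}=\av{\langle f_ky\rangle},\qquad
\frac{dl}{dt}=\av{\langle f_ku\rangle}+\frac{\av{\langle f_k^2\rangle}}{2l},
\]
with $r_{BkJ}=r_J=0$ and $l=1$ at $t=0$. Put
$\chi=\langle u\psi_t(u)\rangle$ and
$V=\av{\langle(\sgn v_k-\psi_t(u))^2\rangle}$. Gaussian regression gives
\[
\langle f_{k'}v_k\rangle=\alpha(2cq_{kk'}-\chi R_{BkJ}),\quad
\langle f_ky\rangle=\alpha(2cR_{Bk}-\chi R_J),\quad
\langle f_ku\rangle=\alpha(2cR_{BkJ}-\chi).
\]
Given $l(t)$, the equations for $r_{BkJ}$ and $r_J$ are linear and differ
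only by a constant factor in the source term. Hence $r_{BkJ}=g_ka$ and
$r_J=R_Ba$ for a single function $a$ with $a(0)=0$. With $z=a/l$,
\begin{equation}\label{al}
\frac{da}{dt}=\alpha(2c-\chi z),\qquad
\frac{dl}{dt}=\alpha(2cQz-\chi)+\frac{\alpha^2V}{2l}.
\end{equation}
Thus the $K+2$ equations reduce to two for every ensemble.

Let $S=1-Qz^2$, which is the squared sine of the angle between $\bm J$ and
$\av{\bm B}$. With $\omega=\alpha/l$,
\begin{equation}\label{zgen}
\frac{dz}{dt}=2c\omega S-\tfrac12z\omega^2V .
\end{equation}
This equation preserves $z\ge0$. It also preserves $S>0$, because
$dS/dt\ge-4cQ\omega zS$. Therefore
\begin{equation}\label{RJ}
R_J=R_Bz=\frac{R_B}{b}\sqrt{1-S},\qquad 0\le z<1/b .
\end{equation}
The values $z=1$ and $z=1/b$ correspond to $\epsilon_P$ and $\epsilon_H$.

\subsection{Hebbian learning}
Here $\chi=0$ and $V=1$, and we recover the solution of ref.~\cite{UMO}:
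$a=2c\eta t$ and $l^2=1+\eta^2t+Qa^2$. Hence $\epsilon_g\to\epsilon_H$ and
\begin{equation}\label{hebb}
S\sim\frac{\pi}{2Qt}\qquad(t\to\infty),
\end{equation}
where $\sim$ means that the ratio tends to one.

\subsection{Perceptron learning}
Here $\chi=2c$ and $V=4E(z)$, where $E(z)=\pi^{-1}\av{\arccos(g_kz)}$.
Introduce $\mu=\eta\sqrt{\pi/2}$ and a new time $s$ by
$ds=c\eta\,dt/l$. A prime denotes $d/ds$. Equation~\eqref{al} becomes
\begin{equation}\label{lin}
a'=l-a,\qquad l'=Qa-l+\mu E(z).
\end{equation}
The linear part is diagonal in $X=l+ba$ and $Y=l-ba$, so that
\begin{equation}\label{XY}
\begin{split}
X(s)&=e^{-(1-b)s}+\mu\int_0^se^{-(1-b)r}E(z(s-r))\,dr,\\
Y(s)&=e^{-(1+b)s}+\mu\int_0^se^{-(1+b)r}E(z(s-r))\,dr .
\end{split}
\end{equation}
Since $\arccos x\ge1-x$, we have $(1-b)/\pi\le E\le1$. Thus $X$ and $Y$ stay
between positive constants that depend only on $\eta$ and $Q$. The same
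holds for $l=(X+Y)/2$ and $1-bz=Y/l$. The solution is therefore global, and
$s\to\infty$ as $t\to\infty$. Also $z>0$ for $s>0$, by eq.~\eqref{lin}.

In terms of $w=\mu/l$ and $p=1-Qz-wE(z)$, the system reads
\begin{equation}\label{zw}
z'=S-zwE=1-z+zp,\qquad w'=wp,\qquad (z,w)|_{s=0}=(0,\mu).
\end{equation}
The learning rate now appears only in the initial condition. The only fixed
point with $w>0$ is $(1,w_*)$, where $w_*=(1-Q)/E(1)$. By uniqueness, it is
not reached in finite time.

\subsubsection{Two inequalities}
We first show that, for every ensemble, $E_z=dE/dz$ satisfies
\begin{align}
-E_z/E&<Q\max(1,z)/S &&(0<z<1/b),\label{E1}\\
E_z&<0 &&(0\le z\le1).\label{E2}
\end{align}
Let $\theta_k=\arccos(g_kz)$ and $\nu=\av{\max(-g_k,0)}$, so that
$\av{\max(g_k,0)}=Q+\nu$. We have $\sqrt S\le\sin\theta_k\le1$ and
$-\pi E_z=\av{g_k/\sin\theta_k}$. Separating the two signs of $g_k$ and using
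$1-\sqrt S\le Qz^2$, we obtain
\begin{equation}\label{E3}
Q\Bigl(1-\frac{\nu z^2}{\sqrt S}\Bigr)\le-\pi E_z\le
\frac{Q(1+\nu z^2)}{\sqrt S}\le\frac{Q\max(1,z)}{S}\,(\sqrt S+\nu z).
\end{equation}
If $g_k\ge0$, then $\theta_k>\sin\theta_k\ge\sqrt S$. If $g_k<0$, then
$\theta_k\ge\pi/2+|g_k|z$. Hence $\pi E>\sqrt S+\nu z$, which proves
eq.~\eqref{E1}. Next, $Q+2\nu=\av{|g_k|}<1$. For $z\le1$ this gives
$\nu<1-Q\le\sqrt S$, so the left side of eq.~\eqref{E3} is positive. This
proves eq.~\eqref{E2}.

\subsubsection{Shape of the learning curve}\label{sec:shape}
At a zero of $z'$ we have $zp=z-1$, and therefore
\begin{equation}\label{crit}
z''=-zEw'=wE\,(1-z).
\end{equation}
A zero with $z=1$ would be the fixed point. Since $z'(0)=1$, and $z''\le0$
at a first zero of $z'$, such a zero must have $z>1$. There are thus two
possibilities. Either $z<1$ and $z'>0$ for all $s$, and we call the orbit
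\emph{monotonic}; or $z$ crosses $1$ with $z'>0$, and we say that the orbit
\emph{overshoots}.

An overshooting orbit never returns to $z=1$. To prove this, let
$\Delta=S-wE$. Then
\[
z'=(1-z)S+z\Delta,\qquad p=Qz(z-1)+\Delta,\qquad
\Delta'=-(2Qz+wE_z)z'-wEp .
\]
At the crossing, $\Delta=z'>0$, so the orbit enters the region
$\{z>1,\ \Delta>0\}$. It cannot leave through $z=1$, $\Delta>0$, where
$z'>0$. It cannot leave through $\Delta=0$, $z>1$, where
\[
\Delta'=S(z-1)\,(Qz+SE_z/E)>0
\]
by eq.~\eqref{E1}. The remaining corner is the fixed point. So $z>1$ from
the crossing onward. By eq.~\eqref{crit}, every critical point of $z$ is
then a strict maximum, and there can be at most one.

In both cases $z$ is eventually monotonic, so it converges. Then
$l'=-(1-Qz)l+\mu E$ shows that $l$ has a positive limit, and $a'=l-a$ shows
that $a$ has the same limit. Hence
\begin{equation}\label{conv}
(z,w)\to(1,w_*).
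\end{equation}
In particular, an overshooting orbit has exactly one maximum.

Let $z_{\max}=\sup_sz\ge1$. The rising part of an orbit is a graph
$w=W(z)$ over $[0,z_{\max}]$. It lies strictly below the curve
$F(z)=S/(zE)$ for $0<z<z_{\max}$ and meets it at $z_{\max}$.

Take $\mu_1<\mu_2$. Orbits do not cross, so $W_1\le W_2$ on the common
domain. If $z_{\max,1}<z_{\max,2}$, then $W_2\ge W_1=F$ at $z_{\max,1}$,
which is impossible. If $z_{\max,1}=z_{\max,2}>1$, both orbits pass through
one point at finite times. This is also impossible, since each has $z=0$
only at $s=0$. Therefore
\begin{equation}\label{mono}
z_{\max}\text{ is nonincreasing in }\mu,\text{ and strictly decreasing
where }z_{\max}>1 .
\end{equation}
Overshooting is an open condition on $\mu$. It thus occurs exactly on an
interval $(0,\mu_c)$, where so far $0\le\mu_c\le\infty$.

\subsubsection{Critical learning rate}\label{sec:critical}
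\emph{Upper bound.} Write $w'=wE\,(G-w)$ with $G=(1-Qz)/E$. For $0<z\le1$,
eq.~\eqref{E1} gives $G_z/G<-Q/(1-Qz)+Q/S\le0$. So $G>G(1)=w_*$ for $z<1$,
and the inequality $w\ge w_*$ persists as long as $z<1$. Crossing $z=1$
requires $\Delta>0$, that is, $w<w_*$. Consequently,
\begin{equation}\label{trap}
\text{an orbit that visits }\{z<1,\ w\ge w_*\}\text{ is monotonic.}
\end{equation}
In particular, $\mu_c\le w_*$.

\medskip\noindent
\emph{The fixed point.} Put $\kappa=Q+w_*E_z(1)$, which is positive by
eq.~\eqref{E1}. The Jacobian of eq.~\eqref{zw} at $(1,w_*)$ is
\[
\begin{pmatrix}-(1+\kappa)&-E(1)\\-w_*\kappa&-(1-Q)\end{pmatrix}.
\]
Its eigenvalues are $-\lambda_\pm$, where $\lambda_\pm$ solve
\begin{equation}\label{lambda}
\lambda^2-(2-Q+\kappa)\lambda+1-Q=0 .
\end{equation}
The left side is positive at $\lambda=0$ and equals $-\kappa$ at
$\lambda=1$. Hence $0<\lambda_-<1<\lambda_+$. The eigenvectors are
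$(1,-(1+\kappa-\lambda_\pm)/E(1))$, and the slow one has negative slope.

We use Hartman's theorem \cite{Hartman,CS}: near an equilibrium whose
eigenvalues all have negative real parts, the flow of a $C^2$ vector field
is $C^1$-conjugate to its linearization. It provides local $C^1$
coordinates $\xi_\pm$ with
\begin{equation}\label{xi}
\xi_\pm'=-\lambda_\pm\xi_\pm,\qquad z-1=\xi_-+\xi_++o(|\xi|).
\end{equation}
An orbit with $\xi_-\ne0$ arrives tangentially to the slow eigenvector.
Eventually, $z-1$ then has the sign of $\xi_-$, and $w-w_*$ has the opposite
sign.

\medskip\noindent
\emph{Lower bound.} Let $M=(1+z)/w=(a+l)/\mu$. By eq.~\eqref{lin},
$M'=E-(1-Q)z/w$. Where $M=2/w_*$ and $z<1$, eq.~\eqref{E2} gives
\[
M'=E(z)-\frac{2z}{1+z}E(1)>0 .
\]
A monotonic orbit with $\mu<w_*/2$ therefore has $M>2/w_*$, and hence
$w<w_*$, at all times. Since also $z<1$, it must arrive along the half-axis
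$\{\xi_-=0,\ \xi_+<0\}$. This half-axis is a single orbit, so at most one
$\mu<w_*/2$ is monotonic. All $\mu\ge\mu_c$ are monotonic, and we conclude
that
\begin{equation}\label{muc}
w_*/2\le\mu_c\le w_* .
\end{equation}

\noindent
\emph{Sharpness.} Let $Q\to0$ along any sequence of ensembles. Then
$E\to1/2$ locally uniformly and $w_*\to2$. The solution of eq.~\eqref{lin}
converges on bounded intervals to one with
$a-l=e^{-s}[(1-\mu/2)s-1]$. This becomes positive if $\mu<2$, so
$\mu_c/w_*\to1$.

Let instead $Q\to1$. Since $\pi E(1)>\sqrt{1-Q}$, we have $w_*\to0$. Take
$\mu=\Lambda w_*$ with $\Lambda>1/2$ fixed. By eq.~\eqref{XY},
$l\to(1+e^{-2s})/2$ and $z\to\tanh s$ on bounded intervals. Thus
$w/w_*=\Lambda/l$ exceeds $1$ while $z<1$. By eq.~\eqref{trap},
$\mu_c/w_*\to1/2$.

\medskip\noindent
\emph{Critical exponent.} Fix $s_0$ so large that the orbit of $\mu_c$ is
then inside a small coordinate box of eq.~\eqref{xi}. Let $\xi_\pm(\mu)$ be
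the coordinates at time $s_0$; they are $C^1$ near $\mu_c$. Overshooting
orbits have $\xi_-\ge0$ and monotonic orbits have $\xi_-\le0$. Hence
$\xi_-(\mu_c)=0$, and $\xi_+(\mu_c)<0$ because the critical orbit is
monotonic.

The initial line $z=0$ is transverse to the flow, and so is its image at
time $s_0$. On the critical orbit the flow points along the $\xi_+$ axis.
Therefore $\xi_-(\mu)\sim C_1(\mu_c-\mu)$ with $C_1>0$.

Given $\delta>0$, choose $\tau_\delta$ such that, for $s\ge s_0+\tau_\delta$
and $\mu$ near $\mu_c$, the remainder in eq.~\eqref{xi} is at most
$\delta(|\xi_-|+|\xi_+|)$. Before that time, $z<1$ if $\mu$ is close enough
to $\mu_c$. For such $\mu<\mu_c$, the number $z_{\max}-1$ lies between the
two values
\[
\max_{\tau\ge\tau_\delta}\bigl[(1\pm\delta)\xi_-(\mu)e^{-\lambda_-\tau}
-(1\mp\delta)|\xi_+(\mu)|e^{-\lambda_+\tau}\bigr].
\]
The maximizer has $e^{-(\lambda_+-\lambda_-)\tau}$ proportional to
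$\xi_-/|\xi_+|$. Substituting it and letting $\delta\to0$, we find
$C_2>0$ such that
\begin{equation}\label{critexp}
z_{\max}-1\sim C_2(\mu_c-\mu)^{\lambda_+/(\lambda_+-\lambda_-)}
\qquad(\mu\uparrow\mu_c).
\end{equation}

\subsubsection{Small learning rates}\label{sec:small}
Let $\mu\to0$ for a fixed ensemble. Put
\[
\gamma=\frac{2b}{1+b},\qquad E_0=E(1/b)=\frac\varphi\pi,\qquad
s=\frac{\ln(1/\mu)}{1+b}+\tau .
\]
For bounded $\tau$, eq.~\eqref{XY} gives
$X=\mu^{1-\gamma}e^{-(1-b)\tau}+O(\mu)$ and $Y=O(\mu)$. Thus
$Y/X=(1-bz)/(1+bz)\to0$ and $E(z)\to E_0$. This holds on every bounded
interval of $\tau$, so dominated convergence applies to the integral for
$Y$. It yields, locally uniformly in $\tau$,
\[
\frac Y\mu\to e^{-(1+b)\tau}+\frac{E_0}{1+b},\qquad
\mu^{-\gamma}S=\frac{4\mu^{-\gamma}XY}{(X+Y)^2}\to
4\Bigl(e^{-2b\tau}+\frac{E_0}{1+b}e^{(1-b)\tau}\Bigr).
\]
The last function is strictly convex. Its minimizer $\tau_0$ satisfies
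$e^{-(1+b)\tau_0}=E_0(1-b)/[2b(1+b)]$. By \S\ref{sec:shape}, $S$ first
decreases and then increases, so its own minimizer tends to $\tau_0$. Using
$\mu E_0=c\eta\varphi$, we obtain
\begin{equation}\label{Smin}
S_{\min}\sim4\,\frac{1+b}{1-b}
\left[\frac{(1-b)\,\varphi\,\eta}{2\sqrt{2\pi}\,b(1+b)}\right]^{\gamma}.
\end{equation}
In the original time, eq.~\eqref{XY} gives
\begin{equation}\label{time}
c\eta t=\int_0^sl\,dr=\int_0^se^{-r}\cosh(br)\,dr+O(\mu s),
\end{equation}
with a nonnegative remainder. The last integral tends to $1/(1-Q)$ as
$s\to\infty$. Hence the minimum occurs at
\begin{equation}\label{tmin}
t_{\min}\sim\frac{\sqrt{2\pi}}{(1-Q)\eta}.
\end{equation}

Now let $S_{\rm best}(T)$ be the infimum of $S$ over all constant rates and
all $t\le T$. Put $\eta_T=\sqrt{2\pi}/[(1-Q)T]$, fix $\delta\in(0,1)$, and
let $T\to\infty$. The rate $(1+\delta)\eta_T$ reaches its minimum before
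$T$, by eq.~\eqref{tmin}. Every rate $\eta\ge(1-\delta)\eta_T$ has
$S\ge S_{\min}((1-\delta)\eta_T)$, by eq.~\eqref{mono}. For smaller rates,
eq.~\eqref{time} bounds $s$ by a constant that depends only on $\delta$ and
$Q$. Since $S'\ge-2QzS\ge-2S$, these rates leave $S$ bounded away from zero.
Letting $\delta\to0$ in eq.~\eqref{Smin}, we conclude that
\begin{equation}\label{budget}
S_{\rm best}(T)\sim4\,\frac{1+b}{1-b}
\left[\frac{\varphi}{2b(1+b)^2\,T}\right]^{\gamma}.
\end{equation}

\subsection{Optimized learning}\label{sec:opt}
We now optimize over the whole family \eqref{family}, using the variational
idea of Kinouchi and Caticha \cite{KC}. At given $z$, put
$\psi_*(u)=\av{\langle\sgn v_k\mid u\rangle}$, where $v_k$ and $u$ have
correlation $g_kz$. Explicitly,
\[
\psi_*(u)=\frac1K\sum_k\operatorname{erf}
\frac{g_kzu}{\sqrt{2(1-g_k^2z^2)}} .
\]
Then $V=1-\langle\psi_*^2\rangle+\langle(\psi-\psi_*)^2\rangle$. Copies of
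$v_k$ and $v_{k'}$ that are independent given $u$ have correlation
$g_kg_{k'}z^2$. The arcsine formula for Gaussian signs therefore gives
\begin{equation}\label{Vstar}
V\ge V_*(z):=1-\langle\psi_*^2\rangle
=\frac{2}{\pi K^2}\sum_{k,k'}\arccos(g_kg_{k'}z^2),
\end{equation}
with equality only for $\psi=\psi_*$. This argument also applies at
$z=1/b$. Note that $V_*\ge2(1-Q)/\pi>0$.

Let $U(z)=V_*(z)$ for the whole family, and $U(z)=4E(z)$ for perceptron
learning with an arbitrary schedule. Maximizing eq.~\eqref{zgen} over
$\omega$ gives $dz/dt\le S^2/(\pi zU)$. Reaching the value $z$ thus takes a
time of at least
\begin{equation}\label{TU}
T_U(z)=\pi\int_0^z\frac{\zeta\,U(\zeta)}{(1-Q\zeta^2)^2}\,d\zeta .
\end{equation}
Conversely, take $\psi=\psi_*$ or $\psi=\sgn$, respectively, and
$\omega=\min\{\omega_0,\,2cS/(zU)\}$. Equation~\eqref{zgen} determines
$z(t)$. Equation~\eqref{al} is then linear and homogeneous in $l$, and it
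determines the schedule $\alpha=\omega l$. As $\omega_0\to\infty$, the
positive speed $dz/dt$ increases to $S^2/(\pi zU)$, so the hitting time
decreases to $T_U(z)$. Hence $T_U(z)$ is the exact infimum. Since
$d(1/S)=2Qz\,dz/S^2$,
\begin{equation}\label{TUas}
T_U(z)\sim\frac{\pi\,U(1/b)}{2QS}\qquad(S\to0).
\end{equation}

\section{Results and Discussion}\label{sec:results}
The results of \S\ref{sec:shape}--\S\ref{sec:small} translate into
statements about $\epsilon_g$ through eq.~\eqref{RJ}. The learning rate that
corresponds to $\mu=w_*$ is
\[
\eta_*=\frac{\sqrt{2\pi}\,(1-Q)}{\av{\arccos g_k}} .
\]
We have proved the following.

\begin{theorem}\label{main}
Consider perceptron learning from any ensemble with $R_B>0$ and $Q<1$. For
every $\eta>0$, we have $\epsilon_g\to\epsilon_P$ and $l\to\eta/\eta_*$ as
$t\to\infty$. There is a critical rate $\eta_c\in[\eta_*/2,\eta_*]$ with the
following properties.
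\begin{enumerate}
\item If $\eta\ge\eta_c$, then $\epsilon_g$ is strictly decreasing in time.
\item If $\eta<\eta_c$, then $\epsilon_g$ strictly decreases up to a finite
time $t_{\min}$ and strictly increases afterward. The value
$\epsilon_g(\min)$ lies in $(\epsilon_H,\epsilon_P)$ and is strictly
increasing in $\eta$.
\item The ratio $\eta_c/\eta_*$ tends to $1$ as $Q\to0$ and to $1/2$ as
$Q\to1$.
\item As $\eta\uparrow\eta_c$, we have
$\epsilon_P-\epsilon_g(\min)\sim
C(\eta_c-\eta)^{\lambda_+/(\lambda_+-\lambda_-)}$, where $C>0$ and
$\lambda_\pm$ are the roots of eq.~\eqref{lambda}.
\item As $\eta\to0$, we have $\epsilon_g(\min)\to\epsilon_H$. The depth and
the time of the minimum are given by eqs.~\eqref{Smin} and \eqref{tmin},
with the exponent $\gamma=2\sqrt Q/(1+\sqrt Q)$.
\end{enumerate}
\end{theorem}

By eq.~\eqref{RJ}, the gap $\epsilon_g(\min)-\epsilon_H$ is of order
$\eta^\gamma$ if $R_B<b$, and of order $\eta^{\gamma/2}$ if the mean teacher
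is parallel to $\bm A$. For the parameters $K=10$, $q=0.49$ of
ref.~\cite{UMO}, we have $Q=0.541$, $\eta_*\approx1.15$ and
$\gamma\approx0.85$. The theorem also covers output noise. An ensemble of
copies of $\bm A$ in which a fraction $n<1/2$ is replaced by $-\bm A$ has
$\gamma=(1-2n)/(1-n)$.

\medskip
Next, we examine the number and the variety of the teachers. Call an
ensemble \emph{balanced} if $g_k=Q$ for all $k$. A uniform ensemble, with
$q_{kk'}=q$ for $k\ne k'$, is balanced and has $Q=q+(1-q)/K$.

For a balanced ensemble, put $\rho=Qz=\cos\theta$ and $\beta=wE/(1-\rho)$.
Then $E=\theta/\pi$ and $p=(1-\rho)(1-\beta)$. On the rising part of the
orbit, $\beta(0)=\mu/2$ and
\begin{equation}\label{beta}
\frac{d\ln\beta}{dz}=\frac{p}{1-z+zp}+QH(\rho),\qquad
H(\rho)=\frac1{1-\rho}\Bigl(1-\frac{\tan(\theta/2)}{\theta}\Bigr).
\end{equation}
On $(0,\pi/2]$, the function $\tan(\theta/2)/\theta$ increases to $2/\pi$.
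So $H$ is increasing in $\rho$, and $H\ge(1-2/\pi)/(1-\rho)$. At fixed $z$
and $\beta$, the derivative of the right side of eq.~\eqref{beta} with
respect to $Q$ is
\begin{equation}\label{dQ}
-\frac1{1-\rho}\,\frac{(1-z)\,zp}{(1-z+zp)^2}+H+\rho\frac{dH}{d\rho}
\ \ge\ \frac{1-2/\pi-1/4}{1-\rho}>0 .
\end{equation}
Here we used $x_1x_2\le(x_1+x_2)^2/4$, which holds for all real numbers.

Compare $Q_1<Q_2$ at the same $\mu$. Suppose $\beta_1=\beta_2$ at some $z$
where both orbits are rising. The denominator $1-z+zp$ is affine in $Q$ and
positive at $Q_1$ and $Q_2$, so it is positive between them. By
eq.~\eqref{dQ}, $\beta_2-\beta_1$ has a positive derivative at that point.
It follows that $\beta_2\ge\beta_1$ on the common rising interval, including
its right end.

Suppose now that $z_{\max,2}>1$ and $z_{\max,1}\le z_{\max,2}$. At
$z=z_{\max,1}$ we have $p_1=1-1/z\ge0$ and $p_2\ge p_1$, with strict
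inequality if $z<z_{\max,2}$. In either case $p_2>0$. But then
$\beta_1\le\beta_2<1$, which gives
\[
p_2=(1-Q_2z)(1-\beta_2)<(1-Q_1z)(1-\beta_1)=p_1 ,
\]
a contradiction. Thus $z_{\max,2}>1$ implies $z_{\max,1}>z_{\max,2}$, and we
obtain the following.

\begin{theorem}\label{variety}
Among balanced ensembles, $\eta_c$ is nonincreasing in $Q$. At fixed $R_B$
and $\eta$, the value $\epsilon_g(\min)$ is nondecreasing in $Q$, and
strictly increasing where $\eta<\eta_c$. In particular, for uniform
ensembles in the non-monotonic phase, increasing $K$ or decreasing $q$
strictly lowers the minimum error.
\end{theorem}

Without balance, $Q$ and $R_B$ do not determine the minimum. The ensemble
$(\bm A,\bm A,\bm A,-\bm A)$ has $b=1/2$ and $\varphi=\pi/4$, whereas a
balanced ensemble with $b=1/2$ has $\varphi=\pi/3$. Their coefficients in
eq.~\eqref{Smin} differ.

\medskip
The minimum is useful only if the student can recognize it. The time
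$t_{\min}$ depends on the ensemble, but the equation
$da/dt=c\eta(1-a/l)$ contains no parameter of the teachers. The student can
therefore integrate it from its own length:
\begin{equation}\label{stop}
\hat a^0=0,\qquad
\hat a^{m+1}=\hat a^m+\frac{c\eta}{N}\Bigl(1-\frac{\hat a^m}{l^m}\Bigr).
\end{equation}
In the limit, $\hat a/l$ is proportional to $R_J$. By Theorem~\ref{main}, it
is optimal to stop when this ratio ceases to increase. For finite $N$, let
the student keep the weights of the step $\hat m\le TN$ at which
$\hat a^m/l^m$ is largest. The appendix proves the following guarantee.

\begin{theorem}\label{finite}
Let $\delta_N=N^{-1/2}$ if teachers are chosen at random, and
$\delta_N=N^{-1/2}+K/N$ if they are used in turn. For perceptron learning,
there is a constant $C$ depending only on $\eta$, $T$ and $Q$ such that
\begin{gather}
\Bigl\langle\max_{m\le TN}\bigl(|R_J^m-R_Bz(m/N)|+|l^m-l(m/N)|\bigr)^2
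\Bigr\rangle^{1/2}\le C\delta_N,\label{track}\\
\Bigl\langle\max_{m\le TN}R_J^m-R_J^{\hat m}\Bigr\rangle\le C\delta_N .
\label{regret}
\end{gather}
Here $z$ and $l$ are the solution of eq.~\eqref{al}, as functions of $t$.
\end{theorem}

For random choice the bound does not depend on $K$, so the assumption
$K\ll N$ of ref.~\cite{UMO} is not needed. Theorem~\ref{finite} settles the
fixed-teacher version of the stopping problem in ref.~\cite{HH}. The
equation $dr_J/dt=c\eta(R_B-R_J)$ also holds for the moving teachers of that
paper, so $\hat a/l$ is proportional to $R_J$ in their differential
equations too. Their true teacher is non-monotonic, however, so the largest
overlap need not give the smallest error there.

\medskip
Finally, we compare the rules at equal numbers of examples. At $z=1/b$ we
have $\langle u\psi_*\rangle=2cb$. This differs from the values $0$ and $2c$
given by $\psi=0$ and $\psi=\sgn$, so eq.~\eqref{Vstar} is strict for both.
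Together with eqs.~\eqref{hebb}, \eqref{budget} and \eqref{TUas}, this gives
the last result.

\begin{theorem}\label{rates}
For any ensemble with $R_B>0$ and $Q<1$, the infimum of $S$ attainable by
time $T$ behaves as follows when $T\to\infty$.
\begin{enumerate}
\item For perceptron learning with the best constant rate and the best
stopping time, it is given by eq.~\eqref{budget}. It is of order
$T^{-\gamma}$ with $\gamma<1$.
\item For perceptron learning with arbitrary schedules, it is asymptotic to
$2\varphi/(QT)$. This improves on the Hebbian value $\pi/(2QT)$ exactly when
$\varphi<\pi/4$.
\item Over all rules \eqref{family}, it is asymptotic to
\[
\frac1{QT}\,\frac1{K^2}\sum_{k,k'}\arccos\frac{g_kg_{k'}}{Q},
\]
which is strictly smaller than both $\pi/(2QT)$ and $2\varphi/(QT)$.
\end{enumerate}
\end{theorem}

For $Q=0.541$ in the uniform case, the optimized perceptron schedule
asymptotically needs about $95\%$ as many examples as Hebbian learning, and
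the rule $\psi_*$ needs about $64\%$. Unlike the stopping rule
\eqref{stop}, these two use the numbers $g_k$. Their optimality is asserted
within the stated classes. Rules that weight the label by a function of
$u$, such as the margin rule \cite{HM} and the optimized single-teacher rules
\cite{KC,BRS}, lie outside the family \eqref{family}.

\section{Conclusion}
We have determined the phase diagram of perceptron learning from an
arbitrary ensemble of teachers. One critical learning rate, located within
a sharp factor of two, separates monotonic curves from curves with a single
minimum. The depth of the minimum obeys power laws at both ends of the
non-monotonic phase, with exponents that vary with the ensemble. For uniform
ensembles, the minimum improves strictly with the number and the variety of
the teachers. The student can find this minimum from its own length alone.
Even then, a constant learning rate converges with a worse exponent than
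Hebbian learning. A schedule restores the Hebbian exponent, and subtracting
the conditional mean of the label gives a strictly better coefficient than
either rule.

\appendix
\section{Perceptron learning in finite dimension}
We prove Theorem~\ref{finite} by the usual martingale and Gronwall method;
see ref.~\cite{Goldt} for a rigorous limit theorem of this kind in
teacher--student models. Some care is needed because the update is
discontinuous and the constants must not depend on $K$. Below, $C$ depends
only on $\eta$, $T$ and $Q$.

We follow the $K+2$ coordinates $l^2$, $r_J$ and $r_{BkJ}$. Each of the last
$K+1$ has the form $r=\bm e\cdot\bm J/\sqrt N$ for a fixed unit vector
$\bm e$. The increments of $r$ and $l^2$, multiplied by $N$, are
$f_k\sqrt N\,\bm e\cdot\bm x$ and $2f_klu+f_k^2\|\bm x\|^2$. Given the past
and the index $k$, their means are exactly
\begin{equation}\label{drift}
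c\eta\Bigl(\frac{\bm e\cdot\bm B_k}{\sqrt N}-\frac rl\Bigr),\qquad
2c\eta(r_{BkJ}-l)+\frac{\eta^2}{\pi}\arccos\frac{r_{BkJ}}{l}.
\end{equation}
For the last term, note that $f_k$ depends only on the direction of $\bm x$,
which is independent of $\|\bm x\|$. For random choice, the drift is the
average of eq.~\eqref{drift} over $k$.

The second drift is at most $\eta^2$, so
$\langle(l^m)^2\rangle\le1+\eta^2T$ for $m\le TN$. Each increment therefore
has second moment at most $C/N^2$. By Doob's inequality, the running maximum
of the martingale part of each coordinate has $L^2$ norm at most
$CN^{-1/2}$. The initial errors obey the same bound.

Mark the solution of the differential equations by a superscript $\circ$.
By eq.~\eqref{XY}, $l^\circ\ge1/C$ and $|r^\circ_{BkJ}/l^\circ|\le1-1/C$.
For every state with $|r|\le l$,
\[
|l-l^\circ|\le\frac{|l^2-(l^\circ)^2|}{l^\circ},\qquad
\Bigl|\frac rl-\frac{r^\circ}{l^\circ}\Bigr|
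\le\frac{|r-r^\circ|+|l-l^\circ|}{l^\circ}.
\]
Moreover, $|\arccos x-\arccos x^\circ|\le C|x-x^\circ|$ for all
$x\in[-1,1]$ when $|x^\circ|\le1-1/C$. Thus each drift in
eq.~\eqref{drift} differs from its value on the solution by at most $C$
times the sum of the errors in at most two coordinates.

Along the solution, the drifts are bounded and Lipschitz in $t$, with
constant $C$. Replacing their sums by the integral of the averaged drift
costs at most $C/N$ for random choice. For use in turn it costs at most
$CK/N$, as is seen by grouping the steps into blocks of length $K$.

For each coordinate, take the $L^2$ norm of its largest error up to step
$m$, and let $d_m$ be the largest of these $K+2$ norms. Minkowski's
inequality gives
\[
d_m\le C\delta_N+\frac CN\sum_{n<m}d_n .
\]
Hence $d_m\le C\delta_N$ for $m\le TN$, and eq.~\eqref{track} follows from
the two inequalities for $l$ and $r/l$ above.

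Let $D=\max_{m\le TN}|l^m-l^\circ(m/N)|$, and consider the event
$D\le\frac12\inf_tl^\circ$. On it, eq.~\eqref{stop} is an Euler scheme for
the linear equation of $a$, with a bounded coefficient perturbed by at most
$CD$. Gronwall's inequality gives
$|\hat a^m/l^m-z(m/N)|\le C(D+1/N)$. By the definition of $\hat m$,
\[
\max_{m\le TN}R_J^m-R_J^{\hat m}\le
2\max_{m\le TN}\bigl|R_J^m-R_B\hat a^m/l^m\bigr| .
\]
By eq.~\eqref{track}, the expectation of the right side on this event is at
most $C\delta_N$. The complementary event has probability at most
$C\delta_N$ by Markov's inequality, and there the left side is at most $2$.
This proves eq.~\eqref{regret}.

\end{document}
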